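\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\bs}{\bar s}

\begin{document}

\title[Pairs trading with geometric Brownian marginals]{Round-Trip Pairs Trading When Only the Individual Stocks Are Known to Be Geometric Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study pairs trading when each stock is a geometric Brownian motion in its own filtration and nothing is assumed about their joint law. For equal volatilities, the largest possible probability that the log price ratio leaves an open convex set of paths is exactly $\min\{1,2p\}$, where $p$ is the probability at correlation $-1$. This covers the opening, closing and stop-loss events of threshold rules, and gives the optimal meeting probability of two Brownian motions. For unequal volatilities we obtain two-sided bounds. For arbitrary volatilities and zero relative drift, some joint law makes a given threshold rule complete $n$ round trips with certainty before a deterministic date. We then optimize over strategies and, for equal volatilities, find the best probability of reaching a target log return. Finally, every spread driven by a stationary reversible Markov factor, with volatility at most $2\sigma$, is the log ratio of two geometric Brownian motions of volatility $\sigma$. With cost $c$ per round trip, the expected log return in this model is at most $\sigma^2/(2c)$ per unit time. The constant is sharp and is one quarter of its value over all joint laws.
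\end{abstract}

\maketitle

\section{Introduction}

This paper asks what the random walk hypothesis for two individual stocks implies about trading them as a pair. A pairs trader sells one stock and buys another when their prices drift apart, and unwinds when they come back together \cite{GGR}. One line of research models the spread as a mean-reverting diffusion; see, for example, \cite{SZ}. Another lets the prices be geometric Brownian motions \cite{TZZ}. In the second setting, Crawford Das, Tie and Zhang \cite{CTZ} show that an optimal round trip is given by two thresholds on the price ratio. They count it as an advantage that their model imposes no relationship between the stocks. It does impose one, however: the two log prices have jointly independent increments, so neither stock can help to forecast the other. This excludes lead-lag effects, which Lo and MacKinlay \cite{LM} identified as a major source of contrarian profits.

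We remove this assumption, keep the law of each stock, and allow every joint law. The results are as follows.

\begin{enumerate}
\item \emph{A doubling law} (Theorem \ref{t:double}). Suppose the volatilities are equal. The largest probability that a threshold trade is closed by time $T$ is exactly twice its probability at correlation $-1$, capped at one. The same holds for exit from any open convex set of spread paths. The value is approached by arbitrage-free models with any prescribed instantaneous correlation in $(-1,1)$. The lower bound comes from a sharp comparison that holds for all volatilities and all closed events (Theorem \ref{t:compare}).

\item \emph{Certain round trips} (Theorem \ref{t:sure}). For any volatilities and zero relative drift, there is a joint law under which a given threshold rule completes $n$ round trips before a deterministic date with probability one.

\item \emph{Optimal returns} (Theorem \ref{t:return}). We find the best expected log return over all joint laws and strategies. For equal volatilities we also find the best probability of reaching a given return.

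\item \emph{Mean reversion} (Theorem \ref{t:mr}). We determine which stationary reversible spreads are log ratios of two geometric Brownian motions, and give the sharp bound on the rate of return from trading them. Ornstein--Uhlenbeck spreads are included, so the two modeling assumptions above are compatible.
\end{enumerate}

For an event at a single date, bounds over all joint laws go back to Makarov \cite{Mak} and R\"uschendorf \cite{Ru}. Deschatre \cite{De} studies such events for the difference of two Brownian motions. Trading events depend on the whole path, and the closest work on them concerns couplings. Jacka, Mijatovi\'c and \v Siraj \cite{JMS} determine when correlation $-1$ maximizes the meeting probability of two geometric Brownian motions whose drivers are Brownian in a common filtration. Correlation $-1$ is also optimal among all couplings of Brownian motions if the paths must stay together after meeting; see \cite{HS}. A trader needs only one meeting. For that problem, Hirscher and Martinsson \cite{HM} prove, for Markov processes under mild regularity, that the meeting probability by time $T$ is at most twice the overlap of the two time-$T$ distributions. They give a max-flow duality for finite chains and construct chains that come arbitrarily close to the bound. Corollary \ref{c:close} shows that Brownian motion attains their bound at every horizon at which it is at most one.

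Our method combines Strassen's duality with the Ehrhard--Borell inequality on path space. Other links between sums of dependent Gaussian vectors and Minkowski sums of sets are developed by Song \cite{Song}. The construction for mean-reverting spreads rests on the forward-backward decomposition of Lyons and Zheng \cite{LZ}.

\section{Problem Formulation}

Fix $T>0$. Let $\Omega$ be the space of continuous functions on $[0,T]$ that vanish at $0$, with the supremum norm and the Wiener measure $\gamma$. We write $B$ for a generic standard Brownian motion and $\Phi$ for the standard normal distribution function.

A \emph{model} is a probability measure on $\Omega\times\Omega$ whose two marginals equal $\gamma$. Let $\cP$ be the set of models and $(B^1,B^2)$ the coordinates. The stocks $\mathbf S^1$ and $\mathbf S^2$ have prices
\begin{equation}\label{e:X}
X^i_t=x_i\exp\big\{(\mu_i-\tfrac12\sigma_i^2)t+\sigma_iB^i_t\big\},\qquad x_i>0,\quad \sigma_i>0 .
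\end{equation}
The \emph{spread} is
\[
Z_t=\log(X^2_t/X^1_t)=m(t)+\sigma_2B^2_t-\sigma_1B^1_t,\qquad m(t)=z+\nu t,
\]
where $z=\log(x_2/x_1)$ and $\nu=\mu_2-\mu_1-\frac12(\sigma_2^2-\sigma_1^2)$ is the \emph{relative drift}.

For $\varrho\in[-1,1]$, let $P_\varrho$ be the model in which $(B^1,B^2)$ is a two-dimensional Brownian motion with correlation $\varrho$. These are the models of \cite{CTZ}. Under $P_\varrho$ the spread has the law of $m+s_\varrho B$, where
\begin{equation}\label{e:s}
s_\varrho=(\sigma_1^2+\sigma_2^2-2\varrho\sigma_1\sigma_2)^{1/2},\qquad |\sigma_1-\sigma_2|\le s_\varrho\le \bs:=\sigma_1+\sigma_2 .
\end{equation}
We call $P_{-1}$ the \emph{mirror model}. For $|\varrho|<1$, let $\cP_\varrho$ be the set of models equivalent to $P_\varrho$. Such a model has the same quadratic covariation as $P_\varrho$. It also has an equivalent martingale measure, so it is free of arbitrage.

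For a closed set $E$ in the path space $z+\Omega$, define the value functions
\[
V(E)=\sup_{P\in\cP}P(Z\in E),\qquad V_\varrho(E)=\sup_{P\in\cP_\varrho}P(Z\in E).
\]
We call $E$ an \emph{exit event} if it is closed and its complement in $z+\Omega$ is convex.

The rule of \cite{CTZ} has thresholds $k_1<k_2$. It opens a position, long in $\mathbf S^1$ and short in $\mathbf S^2$, when $Z\ge\log k_2$, and closes it when $Z\le\log k_1$. The following are exit events:
\begin{itemize}
\item an open position is closed by time $T$;
\item a stop-loss level for the ratio is reached by time $T$;
\item a flat trader who may go long or short enters by time $T$;
\item $\Psi(Z)\ge r$, for a continuous convex functional $\Psi$ such as the maximal drawdown.
\end{itemize}

Some of our results need $\sigma_1=\sigma_2$. For a general pair they apply to the volatility-matched spread $\log X^2-(\sigma_2/\sigma_1)\log X^1$, because $(X^1)^{\sigma_2/\sigma_1}$ is a geometric Brownian motion of volatility $\sigma_2$.

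\section{Properties of the Value Functions}

We begin with an upper bound and an approximation lemma.

\begin{lem}\label{l:upper}
Let $E$ be an exit event and $p=P_{-1}(Z\in E)$. Then $V(E)\le\min\{1,2p\}$ and $P_{-1}(Z\in\partial E)=0$.
\end{lem}

\begin{proof}
In every model,
\begin{equation}\label{e:mix}
Z=\frac{\sigma_1}{\bs}\,(m-\bs B^1)+\frac{\sigma_2}{\bs}\,(m+\bs B^2).
\end{equation}
If $Z\in E$, convexity of the complement forces one of the two paths in parentheses into $E$. Each lies in $E$ with probability $p$, which proves the bound.

For the second claim it suffices to show that $\gamma(\partial D)=0$ for every open convex $D\subset\Omega$. The boundary is covered by the sets $N_h=\{\omega\in\partial D:\omega+h\in D\}$, where $h$ runs through a countable dense set of nonzero piecewise linear functions. A line that meets $D$ meets $\partial D$ at most twice. Thus every line parallel to $h$ meets $N_h$ at most twice. The conditional laws of $\gamma$ on these lines are nondegenerate Gaussians, so $\gamma(N_h)=0$.
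\end{proof}

The next lemma approximates any model by models in $\cP_\varrho$. It also lets the early prices carry a finite signal, which will be needed in Section \ref{s:ver2}.

\begin{lem}\label{l:approx}
Let $(B^1,B^2)$ have a law in $\cP$, and let $J$ be a random variable on the same space with values in $\{0,\dots,q-1\}$. Let $|\varrho|<1$, $0<\delta\le T$ and $\varepsilon>0$. On an extension of the space there are a pair $(\tilde B^1,\tilde B^2)$ with law in $\cP_\varrho$, and a function $\tilde J$ of its restriction to $[0,\delta]$, such that
\[
\Prob\big(\tilde J=J,\ \|\tilde B^1-B^1\|\le\varepsilon,\ \|\tilde B^2-B^2\|\le\varepsilon\big)\ge1-\varepsilon .
\]
\end{lem}

\begin{proof}
Take a grid of mesh $h=T/N\le\delta$. Let $\xi^i\in\R^N$ be the vector of grid increments of $B^i$, divided by $\sqrt h$. Let $U$ be uniform on $(0,1)$ and independent of $(B^1,B^2,J)$. Replace the first coordinates of $\xi^1$ and $\xi^2$ by
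\[
\Phi^{-1}(U)\quad\text{and}\quad\Phi^{-1}\big((U+J/q)\bmod 1\big),
\]
and call the resulting vectors $\hat\xi^1$ and $\hat\xi^2$. Each of the two new variables, taken alone, is standard normal and independent of $(B^1,B^2,J)$. Hence each $\hat\xi^i$ is a standard Gaussian vector.

Let $0<\eta<1$ and put $\tilde\xi^i=\sqrt{1-\eta^2}\,\hat\xi^i+\eta\zeta^i$, where $\zeta^1,\zeta^2$ are further independent standard Gaussian vectors. Each $\tilde\xi^i$ is standard Gaussian, and the pair has a strictly positive density on $\R^{2N}$.

Take an independent pair $(W^1,W^2)$ with law $P_\varrho$, and let $b^i$ be $W^i$ minus its linear interpolation on the grid. Define $\tilde B^i$ as $b^i$ plus the polygonal path with increments $\sqrt h\,\tilde\xi^i$. Then $\tilde B^i$ is a Brownian motion. Under $P_\varrho$ the bridges $(b^1,b^2)$ are independent of the grid increments, which also have a strictly positive density. Therefore the law of $(\tilde B^1,\tilde B^2)$ is equivalent to $P_\varrho$.

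Let $\tilde J$ be the integer nearest to $q(\Phi(\tilde\xi^2_1)-\Phi(\tilde\xi^1_1))$, reduced modulo $q$. It depends only on the values at time $h$. As $\eta\to0$, we have $\Prob(\tilde J=J)\to1$ and $\tilde\xi^i\to\hat\xi^i$. What remains of $\|\tilde B^i-B^i\|$ is at most $\sqrt h\,|\hat\xi^i_1-\xi^i_1|$ plus the interpolation errors of $B^i$ and $W^i$. These tend to zero in probability as $N\to\infty$. Choose $N$ large and then $\eta$ small.
\end{proof}

\section{The Dual Problem}

The joint law need not be Markovian, so we replace the HJB equations of \cite{CTZ} by a dual problem. We use two known theorems.

\medskip
\noindent\textbf{Strassen's duality} (\cite{St}; see also \cite[Theorem 1.27]{Vi}). \emph{For every closed $F\subset\Omega\times\Omega$,}
\begin{equation}\label{e:dual}
\max_{P\in\cP}P(F)=\inf\big\{2-\gamma(A_1)-\gamma(A_2):(A_1\times A_2)\cap F=\emptyset\big\}.
\end{equation}
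The infimum is over Borel sets, possibly empty. By inner regularity we may take them compact.

\medskip
\noindent\textbf{The Ehrhard--Borell inequality} (\cite{Eh,Bo1,Bo2}). \emph{Let $\alpha_1,\alpha_2>0$ satisfy $|\alpha_1-\alpha_2|\le1\le\alpha_1+\alpha_2$. For compact sets $A_1,A_2$ of positive measure,}
\begin{equation}\label{e:EB}
\Phi^{-1}\big(\gamma(\alpha_1A_1+\alpha_2A_2)\big)\ge\alpha_1\Phi^{-1}(\gamma(A_1))+\alpha_2\Phi^{-1}(\gamma(A_2)).
\end{equation}
In \cite{Bo2} this is proved for Gaussian measure on $\R^N$. To pass to $\Omega$, let $L_N$ be evaluation on the $N$th dyadic grid. For compact $A$ the sets $L_N^{-1}(L_NA)$ decrease to $A$, so the Gaussian measure of $L_NA$ tends to $\gamma(A)$. Since $L_N$ is linear, \eqref{e:EB} follows.

\medskip
With $\alpha_i=\sigma_i/s$, the condition on the coefficients reads $|\sigma_1-\sigma_2|\le s\le\sigma_1+\sigma_2$. By \eqref{e:s}, this says exactly that $s$ is the spread volatility of some model $P_\varrho$. For $s>0$ and $0<p<1$, define
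\[
M_s(p)=\min\Big\{1,\ \inf\big\{\Phi(u_1)+\Phi(u_2):\sigma_1u_1+\sigma_2u_2=s\,\Phi^{-1}(p)\big\}\Big\}.
\]
This is Makarov's bound for the sum of two normal variables. It is a Lipschitz function of $\Phi^{-1}(p)$, and hence continuous in $p$.

\begin{thm}\label{t:compare}
Let $\varrho\in[-1,1]$ with $s=s_\varrho>0$. Let $E$ be any closed set of paths with $p=P_\varrho(Z\in E)\in(0,1)$. Then the supremum $V(E)$ is attained, and
\[
V(E)\ge M_s(p).
\]
Equality holds for the events $\{Z_T\le l\}$, so the bound is the best possible in terms of $p$. If $\sigma_1=\sigma_2=\sigma$, then
\begin{equation}\label{e:M}
M_s(p)=\min\Big\{1,\ 2\Phi\Big(\frac{s}{2\sigma}\Phi^{-1}(p)\Big)\Big\},
\end{equation}
and in particular every closed event with $p\ge\frac12$ is certain in some model.
\end{thm}

\begin{proof}
The set $F=\{(\omega_1,\omega_2):m+\sigma_2\omega_2-\sigma_1\omega_1\in E\}$ is closed, so \eqref{e:dual} applies and $V(E)$ is attained. Let $A_1,A_2$ be compact sets with $(A_1\times A_2)\cap F=\emptyset$. We must show that
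\[
2-\gamma(A_1)-\gamma(A_2)\ge M_s(p).
\]
This is clear if either set is null. Otherwise write $1-\gamma(A_i)=\Phi(u_i)$. The numbers $u_i$ are finite, since a compact subset of $\Omega$ has measure less than one. Put
\[
C=\frac{\sigma_1}{s}(-A_1)+\frac{\sigma_2}{s}A_2 .
\]
The set $m+sC$ does not meet $E$, so $\gamma(C)\le1-p$. By \eqref{e:EB} and the symmetry of $\gamma$,
\[
-\Phi^{-1}(p)\ge\Phi^{-1}(\gamma(C))\ge-\frac{\sigma_1u_1+\sigma_2u_2}{s}.
\]
Thus $\sigma_1u_1+\sigma_2u_2\ge s\Phi^{-1}(p)$. Since $\Phi$ is increasing, $\Phi(u_1)+\Phi(u_2)\ge M_s(p)$, as required.

Next let $\xi_1=-B^1_T/\sqrt T$ and $\xi_2=B^2_T/\sqrt T$. An event $\{Z_T\le l\}$ of $P_\varrho$-probability $p$ equals $\{\sigma_1\xi_1+\sigma_2\xi_2\le s\Phi^{-1}(p)\}$. It is contained in $\{\xi_1\le u_1\}\cup\{\xi_2\le u_2\}$ for every pair $(u_1,u_2)$ in the definition of $M_s(p)$. This proves the equality case.

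Finally, for $d>0$ the derivative of $d\mapsto\Phi(u+d)+\Phi(u-d)$ has the sign of $-u$, and the function tends to $1$ as $d\to\infty$. Its infimum is therefore $\min\{1,2\Phi(u)\}$. Taking $u=s\Phi^{-1}(p)/(2\sigma)$ gives \eqref{e:M}.
\end{proof}

\section{Verification Theorems}

For exit events and equal volatilities, the two bounds coincide.

\begin{thm}\label{t:double}
Let $E$ be an exit event with $p=P_{-1}(Z\in E)\in(0,1)$, and let $|\varrho|<1$. Then
\[
M_{\bs}(p)\le V_\varrho(E)\le V(E)\le\min\{1,2p\}.
\]
If $\sigma_1=\sigma_2$, then
\[
V_\varrho(E)=V(E)=\min\{1,2p\}.
\]
\end{thm}

\begin{proof}
The upper bound is Lemma \ref{l:upper}. For $a>0$, let $E_a$ be the closed set of paths at distance at least $a$ from the complement of $E$, and let $p_a=P_{-1}(Z\in E_a)$. As $a\downarrow0$ these sets increase to the interior of $E$. Hence $p_a\uparrow p$ by Lemma \ref{l:upper}.

For small $a$, Theorem \ref{t:compare} applied to the mirror model gives a model in which $Z\in E_a$ with probability at least $M_{\bs}(p_a)$. Apply Lemma \ref{l:approx} to it with $q=1$ and $\varepsilon<a/\bs$. This gives $V_\varrho(E)\ge M_{\bs}(p_a)-\varepsilon$. Let $\varepsilon\to0$ and then $a\to0$. When $\sigma_1=\sigma_2$, formula \eqref{e:M} gives $M_{\bs}(p)=\min\{1,2p\}$.
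\end{proof}

The factor two can be read from \eqref{e:mix}. In the mirror model the two paths in parentheses coincide, so they exit on the same event. When $\sigma_1=\sigma_2$ and $p\le\frac12$, an optimal model makes them exit on disjoint events. It still matches almost every exiting path with a partner for which the midpoint exits.

We now apply this to a position that is closed when the spread has fallen by $w>0$. Let $\tau=\inf\{t:Z_t\le z-w\}$. Under $P_\varrho$ with $s=s_\varrho>0$, the probability of $\{\tau\le T\}$ is
\begin{equation}\label{e:p}
p_s(T)=\Phi\Big(\frac{-w-\nu T}{s\sqrt T}\Big)+e^{-2\nu w/s^2}\,\Phi\Big(\frac{-w+\nu T}{s\sqrt T}\Big).
\end{equation}
For a continuous function $f$, let $h(f)=\Prob(B_t\ge f(t)\text{ for some }t\le T)$.

\begin{cor}\label{c:close}
For all parameters,
\[
\max_{P\in\cP}P(\tau\le T)=\min\big\{1,\ \inf\,[h(f_1)+h(f_2)]\big\},
\]
where the infimum is over continuous $f_1,f_2$ with $\sigma_1f_1(t)+\sigma_2f_2(t)=w+\nu t$. If $\sigma_1=\sigma_2=\sigma$, the value is $\min\{1,2p_{2\sigma}(T)\}$. If also $\nu=0$, it is
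\[
\min\Big\{1,\ 4\Phi\Big(-\frac{w}{2\sigma\sqrt T}\Big)\Big\},
\]
and closing by time $T$ is certain in some model if and only if
\[
T\ge\frac{w^2}{4\sigma^2\,\Phi^{-1}(3/4)^2}\approx0.5495\,\frac{w^2}{\sigma^2}.
\]
\end{cor}

\begin{proof}
If $\tau\le T$, then $B^1$ reaches $f_1$ or $-B^2$ reaches $f_2$. This gives the upper bound in the first formula.

For the lower bound, let $A_1,A_2$ be nonempty compact sets such that $\tau>T$ on $A_1\times A_2$. The functions
\[
g_1(t)=\max_{\omega\in A_1}\omega(t),\qquad g_2(t)=\max_{\omega\in A_2}(-\omega(t))
\]
are continuous and satisfy $\sigma_1g_1+\sigma_2g_2<w+\nu t$. Add the same positive continuous function to both to obtain an admissible pair $f_1,f_2$. Then $h(f_i)\le1-\gamma(A_i)$, and \eqref{e:dual} gives the lower bound. The remaining statements follow from Theorem \ref{t:double} and \eqref{e:p}.
\end{proof}

With $\sigma=1$ and $\nu=0$, this is the largest probability that two Brownian motions started at distance $w$ meet by time $T$. The overlap of their time-$T$ distributions is $2\Phi(-w/(2\sqrt T))$. Thus the bound of \cite[Theorem 4.3]{HM} is attained whenever it is at most one. The first formula of the corollary is a continuous analogue of \cite[Theorem 6.3]{HM}.

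A completed round trip is in general not an exit event. Moreover, Theorem \ref{t:compare} does not yield certainty when $\sigma_1\ne\sigma_2$. The next result uses a different estimate of the dual problem. Here the threshold rule is restarted after each round trip.

\begin{thm}\label{t:sure}
Let $\sigma_1,\sigma_2>0$, $z\in\R$, $0<k_1<k_2$ and $n\ge1$. There are $T<\infty$ and a model on $[0,T]$ such that, whenever $|\nu|\le1/T$, the rule with thresholds $k_1,k_2$ completes $n$ round trips by time $T$ almost surely.
\end{thm}

\begin{proof}
Put $d=1+\max_i|z-\log k_i|$. Let $F_T$ be the set of pairs $(\omega_1,\omega_2)$ for which there are times $0\le t_1\le\dots\le t_{2n}\le T$ with
\[
(-1)^{j+1}\big(\sigma_2\omega_2(t_j)-\sigma_1\omega_1(t_j)\big)\ge d,\qquad j=1,\dots,2n .
\]
This set is closed. If $|\nu|\le1/T$, the rule completes $n$ round trips on $F_T$. Let $\phi_2(\omega_2)=\gamma\{\omega_1:(\omega_1,\omega_2)\in F_T\}$, and define $\phi_1(\omega_1)$ symmetrically. We proceed in three steps.

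\medskip
\noindent\textbf{Step 1:} \emph{There are $T_0$ and $C_1\ge2$ such that $\int\phi_i^{-2}\,d\gamma\le C_1$ for $i=1,2$ and all $T\ge T_0$.}

We treat $i=2$; the other case is the same. Let $B^1,B^2$ be independent, let $q$ be an integer, and suppose $T\ge4^{2nq}$. Put $\xi^i_j=2^{-j}B^i_{4^j}$ for $1\le j\le2nq$. The covariance matrix of $\xi^i$ is $(2^{-|j-l|})_{j,l}$. Its eigenvalues, and those of its principal submatrices, lie in $[\frac13,3]$, which is the range of the associated spectral density.

Split the indices into $q$ consecutive blocks of length $2n$. Given $B^2$, choose a block on which $\xi^2$ has Euclidean norm at most $\ell=|\xi^2|/\sqrt q$, and put $a=(d+\sigma_2\ell)/\sigma_1$. If $(-1)^j\xi^1_j\in[a,a+1]$ for every $j$ in this block, then
\[
(-1)^{j+1}\big(\sigma_2B^2_{4^j}-\sigma_1B^1_{4^j}\big)\ge2^j(\sigma_1a-\sigma_2\ell)\ge d
\]
throughout the block, so $(B^1,B^2)\in F_T$. On this unit cube the density of the block of $\xi^1$ is at least $(6\pi)^{-n}e^{-3n(a+1)^2}$. Hence
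\[
\phi_2(B^2)\ge C^{-1}\exp\big(-C|\xi^2|^2/q\big),
\]
where $C$ depends only on $n,d,\sigma_1,\sigma_2$. Fix $q>12C$. Then $\E\exp(2C|\xi^2|^2/q)$ is finite and does not depend on $T$.

\medskip
\noindent\textbf{Step 2:} \emph{For large $T$, we have $\gamma(\phi_i\le u)\le u$ for $i=1,2$ and all $u\in[0,\frac12]$.}

If $u\le1/C_1$, Step 1 and Markov's inequality give $\gamma(\phi_i\le u)\le C_1u^2\le u$. By recurrence of Brownian motion, $(\gamma\otimes\gamma)(F_T)\to1$ as $T\to\infty$. Choose $T\ge T_0$ with $(\gamma\otimes\gamma)(F_T)\ge1-1/(2C_1)$. For $1/C_1\le u\le\frac12$,
\[
\gamma(\phi_i\le u)\le2\int(1-\phi_i)\,d\gamma\le1/C_1\le u .
\]

\noindent\textbf{Step 3:} \emph{Some model is concentrated on $F_T$.}

Suppose $A_1\times A_2$ misses $F_T$ and $\gamma(A_1)+\gamma(A_2)>1$. One of the sets, say $A_1$, has measure greater than $\frac12$. Put $u=1-\gamma(A_1)$. Then $\phi_2\le u$ on $A_2$, so $\gamma(A_2)\le u$ by Step 2. This is a contradiction. Hence the infimum in \eqref{e:dual} equals one.
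\end{proof}

Some restriction on the drift is necessary. If $\nu>0$ and $z>\log k_1$, Lemma \ref{l:upper} bounds the probability of even one round trip by $2\exp\{-2\nu(z-\log k_1)/\bs^2\}$. The conclusion also fails for $\nu=0$ if $B^1$ and $B^2$ must be Brownian motions in a common filtration. In that case $Z$ is a martingale with $\langle Z\rangle_T\le\bs^2T$, so it stays in any given neighborhood of $z$ with positive probability.

\section{A Numerical Example}

We use the Walmart and Target calibration of \cite{CTZ}. In our notation it gives $\sigma_1=0.19504$, $\sigma_2=0.14559$, $\varrho=0.4700$ and $\nu=0.05493$, with thresholds $k_1=0.85527$ and $k_2=1.28061$. Start with a position at the ratio $k_2$, so that $w=\log(k_2/k_1)=0.4037$. Table \ref{tab} shows the probability that it is closed by time $T$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$T$ & $0.5$ & $1$ & $2$\\ \hline
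Calibrated model $P_\varrho$ & $0.001$ & $0.012$ & $0.054$\\ \hline
Mirror model, $p$ & $0.077$ & $0.193$ & $0.328$\\ \hline
Lower bound $M_{\bs}(p)$ for $V_\varrho$ and $V$ & $0.152$ & $0.380$ & $0.640$\\ \hline
Upper bound $2p$ for $V_\varrho$ and $V$ & $0.154$ & $0.387$ & $0.656$\\ \hline
\end{tabular}
\end{center}
\caption{Closing probabilities, rounded to three decimals}\label{tab}
\end{table}

Since $\nu>0$, the second row is the maximum over all models with a common Brownian filtration \cite[Theorem 8]{JMS}. The last two rows differ by less than three percent, although $\sigma_1$ exceeds $\sigma_2$ by a third. At $T=1$ the calibrated model closes the trade with probability about $1\%$. An arbitrage-free model with the same individual price laws and the same instantaneous correlation closes it with probability about $38\%$.

\section{A Second Approach: Optimizing the Strategy}

So far the trading rule has been fixed. We now let the trader choose it.

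Let $K\in(0,1)$ be the proportional commission. Suppose the trader sells one borrowed share of $\mathbf S^2$ at time $t$, invests the proceeds in $\mathbf S^1$, and converts back at time $t'$. She then holds $\exp(Z_t-Z_{t'}-c)$ shares of $\mathbf S^2$, where
\[
c=2\log\frac{1+K}{1-K}.
\]
We measure a round trip by its log return $Z_t-Z_{t'}-c$. This criterion depends only on the spread, unlike the discounted cash reward of \cite{CTZ}.

A \emph{strategy} $\Lambda$ is a sequence $\tau_1\le\tau_2\le\cdots$ of stopping times of the filtration generated by both prices, with values in $[0,T]\cup\{\infty\}$. Almost surely only finitely many are finite, and $\tau_{2j}\le T$ whenever $\tau_{2j-1}\le T$. Its return is
\[
R(\Lambda)=\sum_{j:\,\tau_{2j}\le T}\big(Z_{\tau_{2j-1}}-Z_{\tau_{2j}}-c\big).
\]
For $1\le n\le\infty$, let $\mathcal S_n$ be the set of strategies with at most $n$ round trips. For $r>0$, the value functions are
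\[
U_n=\sup_{P\in\cP}\,\sup_{\Lambda\in\mathcal S_n}\E_PR(\Lambda),\qquad
U_n(r)=\sup_{P\in\cP}\,\sup_{\Lambda\in\mathcal S_n}P\big(R(\Lambda)\ge r\big).
\]

\section{Properties of the Hindsight Return}

A \emph{schedule} is a finite list of times $0\le t_1\le\dots\le t_{2l}\le T$, possibly empty. Its return on a path $f$ is $\sum_{j\le l}(f(t_{2j-1})-f(t_{2j})-c)$. Let $\Psi_n(f)$ be the supremum of these returns over schedules with $l\le n$. The functional $\Psi_\infty$ is the downward truncated variation studied by \L ochowski \cite{Lo}. Its growth rate for Brownian motion is known, and we include a short proof of the bounds we need.

\begin{lem}\label{l:psi}
Each $\Psi_n$, $1\le n\le\infty$, is finite, convex and continuous. For $v>0$,
\[
\frac{v^2T}{2c}-c\le\E\,\Psi_\infty(vB)\le\frac{v^2T}{2c}.
\]
\end{lem}

\begin{proof}
$\Psi_n$ is a supremum of affine functionals, and it is Lipschitz for finite $n$. For paths within distance $c/4$ of $f$, a round trip can be profitable only on an interval over which $f$ falls by more than $c/2$. By uniform continuity, the number of such non-overlapping intervals is bounded. Hence $\Psi_\infty$ agrees near $f$ with some $\Psi_n$, $n<\infty$.

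Let $Q=Q_0+vB+L-L'$ be the process $vB$ reflected in $[0,c]$, with $Q_0$ uniform and independent of $B$. Here $L$ increases only when $Q=0$, and $L'$ only when $Q=c$. The process $Q$ is stationary, so It\^o's formula for $(c-Q)^2$ gives $\E L_T=v^2T/(2c)$. For $t\le t'$,
\[
vB_t-vB_{t'}-c=(Q_t-Q_{t'}-c)+(L_{t'}-L_t)-(L'_{t'}-L'_t)\le L_{t'}-L_t .
\]
Thus $\Psi_\infty(vB)\le L_T$.

For each passage of $Q$ from $c$ to $0$, open at the last visit to $c$ before the passage. Close at the last visit to $0$ before the next visit to $c$, or before $T$. These round trips give equality above, and they collect all the increase of $L$ after the first visit to $c$. One more round trip, opened at time $0$, collects any earlier increase with a loss of at most $c$. Hence $\Psi_\infty(vB)\ge L_T-c$.
\end{proof}

\section{Verification Theorem}\label{s:ver2}

Let $H_n=\Psi_n(m+\bs B)$. This is the best return in hindsight in the mirror model.

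\begin{thm}\label{t:return}
Let $1\le n\le\infty$.
\begin{enumerate}
\item[(a)] For all parameters, $U_n=\E H_n$. If $\nu=0$, then $U_\infty/T\to\bs^2/(2c)$ as $T\to\infty$.
\item[(b)] If $\sigma_1=\sigma_2$, then for every $r>0$,
\[
U_n(r)=\min\{1,\ 2\,\Prob(H_n\ge r)\}.
\]
\end{enumerate}
Both statements remain true when $\cP$ is replaced by $\cP_\varrho$, for any $|\varrho|<1$.
\end{thm}

Thus, for equal volatilities, a positive return can be made arbitrarily likely exactly when it does not exceed the largest median of $H_n$.

\begin{proof}
\textbf{Step 1:} \emph{Upper bounds.} For $\Lambda\in\mathcal S_n$ we have $R(\Lambda)\le\Psi_n(Z)$. By \eqref{e:mix} and convexity, $\E_P\Psi_n(Z)\le\E H_n$ in every model. The set $\{\Psi_n\ge r\}$ is an exit event, so Lemma \ref{l:upper} gives the upper bound in (b).

\medskip
\noindent\textbf{Step 2:} \emph{Approximating hindsight by strategies.} Fix a model $P$. Enumerate the schedules with at most $n$ round trips and strictly positive rational times, starting with the empty schedule. Let $G_q$ be the best return on $Z$ among the first $q$ of them, and let $J\in\{0,\dots,q-1\}$ be the first index that achieves it. By continuity of paths, $0\le G_q\uparrow\Psi_n(Z)$.

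Fix $q$, and choose $\delta>0$ below every time that occurs in these $q$ schedules. Apply Lemma \ref{l:approx}. In the new model, let the trader follow schedule number $\tilde J$. This is a strategy in $\mathcal S_n$, because $\tilde J$ is known at time $\delta$. As $\varepsilon\to0$, its return converges to $G_q$ in probability. These returns are bounded in $L^2$, since the number of trades is bounded and each $\tilde B^i$ is a Brownian motion.

It follows that the two suprema over $\cP_\varrho$ are at least $\E_PG_q$ and $P(G_q>r)$, respectively. Letting $q\to\infty$, they are at least
\[
\E_P\Psi_n(Z)\quad\text{and}\quad P(\Psi_n(Z)>r).
\]

\noindent\textbf{Step 3:} \emph{Lower bounds.} Taking $P=P_{-1}$ proves the first claim of (a). The limit follows from Lemma \ref{l:psi}.

For (b), let $r'>r$. Since $\gamma$ has full support, $0<\Prob(H_n\ge r')<1$. By Theorems \ref{t:compare} and \ref{t:double}, some model satisfies
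\[
P(\Psi_n(Z)\ge r')=\min\{1,\ 2\Prob(H_n\ge r')\}.
\]
Letting $r'\downarrow r$ gives the lower bound $\min\{1,2\Prob(H_n>r)\}$. The convex functional $\Psi_n$ vanishes at the constant path, so $\{\Psi_n=r\}$ lies in the boundary of $\{\Psi_n\ge r\}$. By Lemma \ref{l:upper}, $\Prob(H_n=r)=0$.
\end{proof}

\section{Mean-Reverting Spreads}

The models used for Theorem \ref{t:return} are extreme, since the two prices together announce the trading dates in advance. We finish with the ordinary mean-reverting models, on the time interval $[0,\infty)$.

Let $\xi$ be a stationary reversible Markov process with c\`adl\`ag paths in a Polish space, and let $g$ be continuous. We call $Z=g(\xi)$ a \emph{reversible spread} if
\[
Z_t=Z_0+A_t+M_t,\qquad A_t=\int_0^tb(\xi_u)\,du,\qquad\langle M\rangle_t=\int_0^ts(\xi_u)^2\,du,
\]
where $b$ and $s\ge0$ are measurable functions and $M$ is a continuous local martingale in the filtration of $\xi$. The stationary Ornstein--Uhlenbeck process is an example. So is every stationary diffusion on $\R$ with locally Lipschitz coefficients and $s>0$.

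Since $Z_0$ is random, in this section each $x_i$ in \eqref{e:X} may be random, provided it is independent of $B^i$. Each stock is then still a geometric Brownian motion in its own filtration.

\begin{thm}\label{t:mr}
Let $Z$ be a reversible spread.
\begin{enumerate}
\item[(a)] On some extension of the probability space there are processes \eqref{e:X} with $\log(X^2/X^1)=Z$ on $[0,\infty)$ if and only if
\[
\sigma_1=\sigma_2=:\sigma,\qquad\mu_1=\mu_2,\qquad s(\xi_0)\le2\sigma\ \text{ a.s.}
\]
\item[(b)] Suppose $s(\xi_0)\le2\sigma$ a.s. Consider any filtration to which $\xi$ is adapted and in which $M$ is a martingale. Every strategy on $[0,T]$ based on this filtration satisfies
\[
\E R(\Lambda)\le\frac{\sigma^2T}{2c}.
\]
\item[(c)] For each $\varepsilon\in(0,1)$ there are a one-dimensional reversible spread with $s\equiv2\sigma$ and a threshold rule, liquidated at $T$, such that $\E R/T\to(1-\varepsilon)\sigma^2/(2c)$ as $T\to\infty$.
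\end{enumerate}
\end{thm}

Part (b) covers the filtration generated by $\xi$ and the two prices constructed below. In the construction, one log price is a forward martingale and the other is a backward martingale, up to their common drift. This is the decomposition of \cite{LZ}, which is also the mechanism of the Brownian Burke theorems in \cite{OY}. Completing a martingale to a Brownian motion with independent noise is a standard device; see, for example, \cite[Lemma 2.4]{Song}. For threshold rules, bounds like (b) follow from the crossing estimates of \cite{LZ,CFS}.

\begin{proof}
\textbf{Step 1:} \emph{Necessity in (a).} The variables $Z_t-Z_0=\nu t+\sigma_2B^2_t-\sigma_1B^1_t$ form a tight family. Dividing by $t$ and letting $t\to\infty$ gives $\nu=0$. Dividing by $\sqrt t$ shows that $\sigma_1B^1_t/\sqrt t$ and $\sigma_2B^2_t/\sqrt t$ have the same limit law. Hence $\sigma_1=\sigma_2$, and then $\mu_1=\mu_2$.

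Apply the triangle inequality to the vectors of increments along partitions of $[u,t]$, and let the mesh tend to zero. This gives $\int_u^ts(\xi_v)^2dv\le4\sigma^2(t-u)$ a.s. Therefore $s(\xi_t)\le2\sigma$ for almost every $t$, and stationarity gives $s(\xi_0)\le2\sigma$ a.s.

\medskip
\noindent\textbf{Step 2:} \emph{Sufficiency in (a).} Let $W$ be an independent Brownian motion, and put
\[
N_t=\int_0^t\sqrt{\sigma^2-\tfrac14s(\xi_u)^2}\;dW_u .
\]
Define
\[
Y^1=N-\tfrac12(Z-Z_0-A),\qquad Y^2=N+\tfrac12(Z-Z_0+A),
\]
so that $Y^2-Y^1=Z-Z_0$. Both $N-\frac12M$ and $N+\frac12M$ are continuous local martingales with quadratic variation $\sigma^2t$. By L\'evy's theorem each has the law of $\sigma B$. In particular, $Y^1=N-\frac12M$ has this law and is independent of $\xi_0$.

Fix $T$, and put $\hat\xi_t=\xi_{(T-t)-}$ (with $\xi_{0-}=\xi_0$) and $\hat N_t=N_{T-t}-N_T$. Given $\xi$, the process $\hat N$ is centered Gaussian, with independent increments and variance rate $\sigma^2-\frac14s(\hat\xi_t)^2$. By reversibility, $(\hat\xi,\hat N)$ has the same law on $[0,T]$ as $(\xi,N)$. Now
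\[
Y^2_{T-t}-Y^2_T=\hat N_t+\frac12\Big(g(\hat\xi_t)-g(\hat\xi_0)-\int_0^tb(\hat\xi_u)\,du\Big).
\]
The right side has the law of $N+\frac12M$, that is, of $\sigma B$. This time reversal preserves Wiener measure, so $Y^2$ has the law of $\sigma B$ on every interval $[0,T]$. Take $B^i=Y^i/\sigma$, $x_2=1$ and $x_1=e^{-Z_0}$.

\medskip
\noindent\textbf{Step 3:} \emph{Proof of (b).} Enlarge the filtration by an independent $W$, and define $Y^1,Y^2$ as above. Then $Y^1$ is a square-integrable martingale on $[0,T]$ in the enlarged filtration. Let $\theta$ be the indicator of $\bigcup_j(\tau_{2j-1},\tau_{2j}]$. Since $Z-Z_0=Y^2-Y^1$,
\[
R(\Lambda)=\sum_{j:\,\tau_{2j}\le T}\big(Y^2_{\tau_{2j-1}}-Y^2_{\tau_{2j}}-c\big)+\int_0^T\theta\,dY^1
\le\Psi_\infty(Y^2)+\int_0^T\theta\,dY^1 .
\]
The stochastic integral has mean zero, and Lemma \ref{l:psi} gives the bound.

\medskip
\noindent\textbf{Step 4:} \emph{Proof of (c).} Choose a smooth positive probability density $\psi$ that equals $(1-\varepsilon)/(2c)$ on $[-c,c]$ and is proportional to a Gaussian density outside a compact set. Let $Z$ be the stationary solution of
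\[
dZ_t=2\sigma^2(\log\psi)'(Z_t)\,dt+2\sigma\,dB_t .
\]
It is reversible with invariant density $\psi$. Open when $Z\ge c$ and close when $Z\le-c$.

Let $F$ be the distribution function of $\psi$. The mean passage times from $-c$ to $c$ and from $c$ to $-c$ add up to
\[
\frac1{2\sigma^2}\int_{-c}^c\frac{F(y)}{\psi(y)}\,dy+\frac1{2\sigma^2}\int_{-c}^c\frac{1-F(y)}{\psi(y)}\,dy=\frac{2c^2}{(1-\varepsilon)\sigma^2}.
\]
Each complete cycle earns $2c-c=c$. The first trade and the liquidation at $T$ contribute amounts whose expectations are bounded in $T$. The renewal theorem now gives the limit $(1-\varepsilon)\sigma^2/(2c)$.
\end{proof}

We can now compare the three classes of models for two stocks with the same drift and the same volatility $\sigma$. The supremum of the long-run expected log return is $0$ in the models $P_\varrho$, where the spread is a martingale. It is $\sigma^2/(2c)$ for reversible spreads, by Theorem \ref{t:mr}. Over all joint laws it is $2\sigma^2/c$, by Theorem \ref{t:return}(a). The returns of each stock, observed alone, have the same law in all three cases.

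\begin{thebibliography}{99}

\bibitem{Bo1} C. Borell, The Ehrhard inequality, \emph{C. R. Math. Acad. Sci. Paris} 337 (2003), 663--666.

\bibitem{Bo2} C. Borell, Inequalities of the Brunn--Minkowski type for Gaussian measures, \emph{Probab. Theory Related Fields} 140 (2008), 195--205.

\bibitem{CFS} Z.-Q. Chen, P. J. Fitzsimmons and R. Song, Crossing estimates for symmetric Markov processes, \emph{Probab. Theory Related Fields} 120 (2001), 68--84.

\bibitem{CTZ} E. Crawford Das, J. Tie and Q. Zhang, Optimal strategies for round-trip pairs trading under geometric Brownian motions, arXiv:2310.15803.

\bibitem{De} T. Deschatre, On the control of the difference between two Brownian motions: a dynamic copula approach, arXiv:1601.04546.

\bibitem{Eh} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, \emph{Math. Scand.} 53 (1983), 281--301.

\bibitem{GGR} E. Gatev, W. N. Goetzmann and K. G. Rouwenhorst, Pairs trading: performance of a relative-value arbitrage rule, \emph{Rev. Financ. Stud.} 19 (2006), 797--827.

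\bibitem{HM} T. Hirscher and A. Martinsson, Segregating Markov chains, arXiv:1510.03661.

\bibitem{HS} E. P. Hsu and K.-T. Sturm, Maximal coupling of Euclidean Brownian motions, \emph{Commun. Math. Stat.} 1 (2013), 93--104.

\bibitem{JMS} S. D. Jacka, A. Mijatovi\'c and D. \v Siraj, Mirror and synchronous couplings of geometric Brownian motions, arXiv:1304.1999.

\bibitem{LM} A. W. Lo and A. C. MacKinlay, When are contrarian profits due to stock market overreaction?, \emph{Rev. Financ. Stud.} 3 (1990), 175--205.

\bibitem{Lo} R. M. \L ochowski, Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications, \emph{Stochastic Process. Appl.} 121 (2011), 378--393.

\bibitem{LZ} T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988), 249--271.

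\bibitem{Mak} G. D. Makarov, Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed, \emph{Theory Probab. Appl.} 26 (1982), 803--806.

\bibitem{OY} N. O'Connell and M. Yor, Brownian analogues of Burke's theorem, \emph{Stochastic Process. Appl.} 96 (2001), 285--304.

\bibitem{Ru} L. R\"uschendorf, Random variables with maximum sums, \emph{Adv. in Appl. Probab.} 14 (1982), 623--632.

\bibitem{Song} A. Song, Sum of Gaussian vectors and large sets, arXiv:2602.22342.

\bibitem{SZ} Q. Song and Q. Zhang, An optimal pairs-trading rule, arXiv:1302.6120.

\bibitem{St} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{TZZ} J. Tie, H. Zhang and Q. Zhang, An optimal strategy for pairs trading under geometric Brownian motions, \emph{J. Optim. Theory Appl.} 179 (2018), 654--675.

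\bibitem{Vi} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, Providence, 2003.

\end{thebibliography}

\end{document}
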